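# The Temperature of the Distributed ADMM Sampler on Asynchronous and Lossy Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus ADMM, suitably implemented, finds the same minimizer when agents wake at random and packets are lost. We ask whether the sampler that Tzikas et al. (2024) obtain by adding noise to it is equally robust. It is not. For smooth, strongly convex local potentials with sum $F$, its law approaches a density proportional to $\exp(-F/T)$ as the step size vanishes. The temperature $T$ depends on the graph and the traffic, but not on the data.

We calibrate the noise so that $T=1$ on a perfect network and determine $T$ on imperfect ones. If agents wake one at a time, then $T\ge 4/3$. At equal rates, $T$ lies between $8/5-o(1)$ and $5/3$ on every graph in which each agent meets a vanishing fraction of the edges. Packet loss cools dense graphs, and one slow agent can heat a ring without bound.

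We also give a remedy, in which receivers add the noise and reuse each draw for several packets. This sampler approaches the true posterior under every memoryless delivery process. It needs no acknowledgments, no waiting, and no knowledge of the rates.

**Keywords:** Markov chain Monte Carlo, ADMM, asynchronous algorithms, packet loss, effective resistance

## 1 Introduction

In distributed Bayesian inference, agents that hold separate datasets cooperate to sample their joint posterior. Tzikas et al. (2024) proposed to do this by adding Gaussian noise to the proximal step of the consensus alternating direction method of multipliers (ADMM). Their method, D-ADMMS, assumes synchronous and lossless communication, which they list as a limitation.

For optimization, this limitation can be removed. ADMM reaches the exact minimizer even when agents act at unknown, unequal rates and messages disappear (Iutzeler et al., 2013; Bastianello et al., 2021). This suggests a question: *what does the ADMM sampler sample when the network is unreliable?*

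We show that it finds the right mode at the wrong temperature, and that the error persists as the step size tends to zero. On an unreliable network, the influence of a message on the eventual consensus is random. Gradients vary slowly, so they act through the mean of this influence. Fresh noise acts through its second moment. Our contributions are the following.

- We identify the small-step law of the sampler for every connected graph and every memoryless delivery process, with a Wasserstein bound (Theorem 4).
- We determine its temperature. We obtain nearly graph-independent values for random wake-ups, an effective-resistance formula for packet loss, and an example of unbounded heating (Theorem 5). For Gaussian posteriors, we prove heating at a fixed step size (Proposition 6).
- We show that no Gaussian noise redrawn by the senders in each round is correct for all delivery processes, and we construct a noise that is (Theorem 7).

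Section 2 discusses earlier work, Section 3 sets up the model, and Section 4 describes the algorithms. Section 5 states the results, Section 6 evaluates them on standard topologies, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

**Decentralized Langevin Samplers.** Gürbüzbalaban et al. (2021) analyze Langevin dynamics combined with gossip averaging. Later work treats directed graphs (Kolesov and Kungurtsev, 2021), time-varying graphs (Bajwa et al., 2025), and proximal variants (Islam and Zhu, 2026). These methods have all agents step in every round. Bhar et al. (2022) allow asynchronous pairwise exchanges, using the activation probabilities in the update. Several of these analyses give better accuracy exponents than ours. *Our advance is in the network model:* rates are unknown and unequal, and packets may be lost in one direction without the sender's knowledge.

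**ADMM on Unreliable Networks.** The implementation below is the lossy-network ADMM of Bastianello et al. (2021), with relaxation $1/2$ and added noise. The weighted norm in Lemma 2 comes from Iutzeler et al. (2013). These works concern the minimizer. Tzikas et al. (2024) bound the Wasserstein error of the synchronous sampler by a decaying term plus a constant. *To our knowledge, the law of noisy ADMM under asynchrony or loss has not been determined.* One can avoid the issue by emulating a perfect network with retransmissions and a synchronizer (Awerbuch, 1985). We study iterations in which no agent waits.

**Asynchronous Gibbs Sampling.** The closest phenomenon we know is due to Johnson et al. (2013). They show that stable Gaussian Gibbs samplers with stale values have correct means but, in general, incorrect covariances. Here the targets need not be Gaussian, and the distortion reduces to a single number.

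**Random Consensus and Matrix Splittings.** Our influence vector is a signed analogue of the absolute probability sequence of a product of stochastic matrices (Touri and Nedić, 2014). Second moments of such vectors appear in randomized consensus (Fagnani and Zampieri, 2008). Identity (13) adapts the energy identity of over-relaxed Gaussian samplers (Adler, 1981; Fox and Parker, 2017) to an indefinite quadratic form.

## 3 Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $N\ge2$ agents. Agent $i$ has neighborhood $\mathcal N_i$, degree $N_i$, and a private function $f_i:\mathbb R^d\to\mathbb R$. Put
$$F=\sum_i f_i,\qquad \mu_T\propto\exp(-F/T).$$
The target is $\mu_1$. Each edge gives two arcs, so there are $n=2|\mathcal E|$ arcs.

The *schedule* is a sequence of random diagonal $n\times n$ matrices $\Theta_k$. The entry for the arc $(i,j)$ is one if a packet from $i$ reaches $j$ in round $k$, and zero otherwise. We single out three cases.

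- **Synchronous:** $\Theta_k=I$.
- **Wake-up:** a random set of pairwise nonadjacent agents is awake, and exactly their packets are delivered. This includes Poisson clocks with arbitrary rates. The schedule is *uniform* if one uniformly chosen agent wakes in each round.
- **Independent loss:** each packet arrives independently with probability $q$.

## 4 Description of the Method

### 4.1 Background on Loss-Tolerant ADMM

D-ADMMS relies on its multipliers summing to zero, which fails when only one end of an edge receives a packet. The loss-tolerant form instead keeps a register $z_{ij}\in\mathbb R^d$ for each arc. It is stored at $j$ and updated by packets from $i$.

> **Algorithm 1** (penalty $\rho>0$, noises $w$ and $\xi$). In round $k=0,1,\dots$:
>
> 1. Agent $i$ computes $x_i=\operatorname{argmin}_x\big\{f_i(x)+\rho\sum_{j\in\mathcal N_i}\big|x-z_{ji}-w_i/\sqrt{\rho N_i}\big|^2\big\}$.
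> 2. It sends $x_i-z_{ji}/2$ to each neighbor $j$.
> 3. If that packet arrives, $j$ sets $z_{ij}\leftarrow z_{ij}/2+(x_i-z_{ji}/2)+\xi_{ij}/\sqrt\rho$.

A sleeping agent need not compute, and $x_i$ then denotes the value it would obtain. A subscript $k$ indicates the round. The step size is $h=1/(2\rho)$.

Suppose that $\Theta_k=I$, $\xi=0$, and the registers start at $z_{ij}=(x_i+x_j)/2$. Then $z_{ij}+z_{ji}=x_i+x_j$ after every round, and $p_i=\rho\sum_j(z_{ij}-z_{ji})$ increases by $\rho\sum_j(x_i-x_j)$. Substituting these relations in step 1 gives exactly D-ADMMS, provided that $w_i$ has covariance $N_iI/(2\rho)$.

### 4.2 White Noise and Held Noise

The noise is *white* if the pairs $(w_k,\xi_k)$ are i.i.d. centered Gaussian, with i.i.d. spatial coordinates. The main example is *node noise of level $\tau>0$*, in which $\xi=0$ and the $w_i\sim\mathcal N(0,\tau I)$ are independent. On a regular graph, D-ADMMS uses node noise of level $N_i/(2\rho)$.

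Our proposal is *held noise*. Set $w=0$ and $K=\lceil\sqrt\rho\,\rceil$. Let $\nu_e(k)$ be the number of packets received on arc $e$ before round $k$. The receiver uses
$$\xi_{e,k}=K^{-1/2}\,g_{e,\lfloor \nu_e(k)/K\rfloor},\qquad g_{e,l}\ \text{i.i.d. }\mathcal N(0,I).\tag{1}$$
This requires one counter and one stored vector per incoming arc. The packets carry nothing extra.

## 5 Theoretical Analysis

We first rewrite the algorithm and prove a contraction inequality. We then define the temperature and state the main results. Throughout, $W$ is the 2-Wasserstein distance and $|\cdot|$ is the Euclidean norm.

### 5.1 Assumptions, Definitions, and a Matrix Form of the Iteration

**Assumption 1.** Each $f_i$ is $m_f$-strongly convex, with $m_f>0$, and has an $M_f$-Lipschitz gradient.

**Assumption 2.** The graph is connected.

**Assumption 3.** The $\Theta_k$ are i.i.d. and independent of the Gaussian draws. The diagonal entries $q_e$ of $\bar\Theta=\mathbb E\Theta_k$ are positive.

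These assumptions are always in force. Deliveries within a round may be arbitrarily dependent. Positive constants $c,C,\rho_0$ depend only on the graph, the law of $\Theta_0$, $m_f$, $M_f$, and the white-noise covariance. In particular, they do not depend on $d$.

Matrices act separately on each spatial coordinate. Define $(Rx)_{ij}=x_i$ and $(Jz)_{ij}=z_{ji}$, and set
$$D=R^\top R,\quad P=RD^{-1}R^\top,\quad S=2P-I,\quad L=\tfrac12(I-SJ),\quad \bar z=D^{-1}R^\top Jz.$$
Thus $D$ is the degree matrix, $P$ averages over the arcs leaving each agent, and $\bar z_i$ averages the registers stored at $i$. Let
$$\mathcal C=\{z:Jz=-z,\ R^\top z=0\}$$
be the space of circulations. Write $\nabla f(x)=(\nabla f_i(x_i))_i$ and $\eta_k=RD^{-1/2}w_k+\xi_k$.

**Lemma 1.** *Algorithm 1 satisfies*
$$x_k=\bar z_k-hD^{-1}\nabla f(x_k)+\sqrt{2h}\,D^{-1/2}w_k,\tag{2}$$
$$z_{k+1}=z_k+\Theta_k\big(-Lz_k-hRD^{-1}\nabla f(x_k)+\sqrt{2h}\,\eta_k\big).\tag{3}$$
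*Moreover, $L+L^\top=2L^\top L=2LL^\top$ and $\ker L=\ker L^\top=\mathbb R\mathbf 1\oplus\mathcal C$. Without noise, there is a point $z^*$, fixed under every schedule, at which each $x_i$ minimizes $F$.*

### 5.2 A Contraction Inequality and the Influence Vector

In the norm $(z^\top\bar\Theta^{-1}z)^{1/2}$, let $[z]$ be the distance from $z$ to $\ker L$, and let $|z|_{\mathcal C}$ be the distance to $\mathcal C$. Put $A_k=I-\Theta_kL$.

**Lemma 2.**

*(a) There is $\lambda<1$ such that $\mathbb E[A_kz]^2\le\lambda^2[z]^2$ for all $z$.*

*(b) Let two runs share their schedule and noise, and let $\delta_k$ be the difference of their registers. Their iterates $x_k$ differ by at most $C|\delta_k|_{\mathcal C}$, and*
$$\mathbb E|\delta_{k+1}|_{\mathcal C}^2\le\big(1-c\min\{h,1/h\}\big)\,\mathbb E|\delta_k|_{\mathcal C}^2 .$$

With white noise, the chain modulo $\mathcal C$ is therefore a Wasserstein contraction. Hence $x_k$ has a unique limiting law for every $\rho>0$.

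**Lemma 3.** *The limit $\pi_k=\lim_{l\to\infty}A_k^\top\cdots A_l^\top\mathbf 1/n$ exists in $L^2$. It is stationary in $k$, depends only on $\Theta_k,\Theta_{k+1},\dots$, and satisfies*
$$\mathbf 1^\top\pi_k=1,\qquad \pi_k\perp\mathcal C,\qquad \pi_k=\pi_{k+1}-L^\top a_k,\quad\text{where } a_k=\Theta_k\pi_{k+1}.\tag{4}$$
*Its mean $\bar\pi$ satisfies*
$$\bar\Theta\bar\pi\in\gamma\mathbf 1+\mathcal C,\qquad\text{where }\gamma=\sum_e q_e\bar\pi_e^2>0.\tag{5}$$
*If $\bar\Theta=qI$, then $\bar\pi=\mathbf 1/n$ and $\gamma=q/n$.*

We call $\pi_k$ the *influence vector*. In the absence of gradients and noise, the agents would eventually agree on $\pi_k^\top z_k$. Lemmas 1–3 are proved in Appendix A.

### 5.3 Main Results

For white noise, let $\Gamma$ be the $n\times n$ covariance of one spatial coordinate of $\eta_k$. Node noise has $\Gamma=\tau P$. Define the *temperature*
$$T=\frac{\mathbb E\,a_0^\top\Gamma a_0}{\gamma}.\tag{6}$$
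It does not involve the $f_i$ or $d$. For a deterministic start, put $\Delta_0=|z_0-z^*|+\sqrt d$.

**Theorem 4.** *For white noise with $T>0$, all $\rho\ge\rho_0$, and all $i$ and $k$,*
$$W\big(\operatorname{law}(x_{i,k}),\mu_T\big)\le Ce^{-ck/\rho}\Delta_0+C\sqrt d\,\rho^{-c}.$$

The proof is in Appendix B. On a synchronous network, $a_0=\mathbf 1/n$ and $T=\mathbf 1^\top\Gamma\mathbf 1/n$, so node noise gives $T=\tau$. The next theorem describes how other schedules change this value.

**Theorem 5.** *Use node noise of level $\tau$.*

*(a) Every wake-up schedule on every graph has $T/\tau\ge4/3$.*

*(b) The uniform wake-up schedule has*
$$\frac{8}{5+\max_iN_i/|\mathcal E|}\ \le\ \frac T\tau\ <\ \frac53 .$$
*As $N\to\infty$, the ratio tends to $8/5$ on complete graphs and to $5/3$ on rings.*

*(c) Independent loss with delivery probability $q$ has*
$$\frac T\tau=q+\frac{(1-q)(2N-q)}{2|\mathcal E|+(1-q)\big(1+|\mathcal E|(1-\Omega)\big)}$$
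*for some $\Omega$ between the smallest and largest effective resistance of an edge, with unit resistors on all edges. If these effective resistances coincide, as on trees and edge-transitive graphs, then $\Omega=(N-1)/|\mathcal E|$.*

*(d) On a lossless ring, let one agent be awake with probability $q_0\le1/N$ and let all others always be awake. Then $T/\tau\ge\sqrt{N-1}/50$.*

The proof is in Appendix C. For Gaussian posteriors, such as those of Bayesian linear regression, the factor $4/3$ does not require a small step.

**Proposition 6.** *Let the $f_i$ be quadratic and let $\Sigma$ be the covariance of $\mu_1$. For node noise of level $\tau$, every wake-up schedule, and every $\rho\ge M_f/\min_jN_j$,*
$$\lim_{k\to\infty}\operatorname{Cov}(x_{i,k})\succeq\tfrac43\tau\Sigma .$$

The proof is in Appendix D. Our last result concerns how to remove the dependence on the schedule.

**Theorem 7.**

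*(a) Suppose that white noise is drawn independently by the senders, so that $\Gamma$ is block diagonal with one block per sender. If its synchronous temperature is positive, then its temperature under uniform wake-ups is strictly larger.*

*(b) With the held noise (1), for every schedule, all $\rho\ge\rho_0$, and all $i$ and $k$,*
$$W\big(\operatorname{law}(x_{i,k}),\mu_1\big)\le Ce^{-ck/\rho}\Delta_0+C\sqrt{d\log\rho}\;\rho^{-1/4}.$$

Part (a) is proved in Appendix C and part (b) in Appendix B. The key to (b) is (5). The gradient acts with weight $\gamma$, while held noise contributes variance proportional to $\sum_eq_e\bar\pi_e^2$. No agent knows either number, but the two are always equal.

## 6 Examples

Tzikas et al. (2024) experiment with rings and complete graphs. Under uniform wake-ups, Appendix C gives the exact values
$$\frac T\tau=\frac{5N+2}{3N+3}\quad\text{(ring)},\qquad \frac T\tau=\frac{24N-4}{15N+3}\quad\text{(complete graph)}.\tag{7}$$
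The table evaluates (7) and Theorem 5(c). Its entries are not simulations.

| $T/\tau$ | $N=5$ | $N=20$ | $N=100$ | $N\to\infty$ |
|---|---|---|---|---|
| Ring, uniform wake-ups | 1.500 | 1.619 | 1.657 | $5/3$ |
| Complete graph, uniform wake-ups | 1.487 | 1.571 | 1.594 | $8/5$ |
| Ring, $q=1/2$ | 0.932 | 0.982 | 0.996 | $1$ |
| Complete graph, $q=1/2$ | 0.702 | 0.542 | 0.508 | $1/2$ |

Under independent loss, every tree has $T/\tau=1+(1-q)/(2N-1-q)$, whatever its shape. Large trees and rings are thus almost immune to loss. In contrast, $T/\tau\to q$ whenever the average degree diverges, so a dense lossy network understates posterior uncertainty.

## 7 Conclusions and Future Work

The robustness of ADMM as an optimizer does not carry over to its noisy version. Memoryless asynchrony and packet loss change the sampling temperature, by a factor that can be arbitrarily small or large. Adding the noise at the receivers and holding it for several packets restores the target.

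We have not optimized the exponents of $\rho$ or tracked how the constants depend on the graph. Identity (5) uses independence between rounds, so bursty losses remain open. So do potentials that are not smooth and strongly convex.

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Equation (2) is the optimality condition of step 1. Step 3 reads
$$z_{k+1}=z_k+\Theta_k\big(Rx_k-\tfrac12(I+J)z_k+\sqrt{2h}\,\xi_k\big).\tag{8}$$
Since $R\bar z-\frac12(I+J)z=-Lz$, this gives (3).

Both $S$ and $J$ are symmetric involutions, so $SJ$ is orthogonal. This yields the identities for $L$ and the equality of the two kernels. Now $Lz=0$ is equivalent to $Pz=\frac12(I+J)z$. In that case $Pz$ depends only on the sender and is invariant under reversal of arcs. It is therefore constant, by connectivity, and $z-Pz\in\mathcal C$. Conversely, $L$ annihilates $\mathbf 1$ and $\mathcal C$.

Let $x^*$ minimize $F$. The vectors $\nabla f_i(x^*)$ sum to zero, so there is a flow $\phi=-J\phi$ with $(R^\top\phi)_i=\nabla f_i(x^*)$. By (2) and (8), $z^*=\mathbf 1x^*-h\phi$ is the required fixed point. ∎

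**Proof of Lemma 2.** For fixed $z$ and $r$,
$$\mathbb E\,(z+\Theta_kr)^\top\bar\Theta^{-1}(z+\Theta_kr)=z^\top\bar\Theta^{-1}z+2z^\top r+|r|^2.\tag{9}$$
With $r=-Lz$, the last two terms sum to $-|Lz|^2$. Since $A_k$ fixes $\ker L$, we may take $z$ of least weighted norm in its class modulo $\ker L$. As $|Lz|\ge c[z]$, part (a) follows.

For (b), condition on the past and the current noise. Let $\Delta x$ and $\Delta g$ be the differences of the iterates and of their gradients. Proximal maps are nonexpansive, so $|\Delta x|\le|\bar\delta|\le C|\delta|_{\mathcal C}$.

The next difference is $\delta+\Theta_kr$, where $r=-L\delta+Rv$ and $v=-hD^{-1}\Delta g=\Delta x-\bar\delta$. Using $R^\top S=R^\top$,
$$|\delta+2r|^2=|SJ\delta+2Rv|^2=|\delta|^2+4v^\top D(\bar\delta+v)=|\delta|^2-4h\,\Delta g^\top\Delta x .$$
Hence $2\delta^\top r+|r|^2\le-|r|^2-2hm_f|\Delta x|^2$.

The seminorm $|L\delta|+|\bar\delta|$ vanishes exactly on $\mathcal C$, so $|\delta|_{\mathcal C}\le C(|r|+(1+h)|\Delta x|)$. Adding a circulation to $\delta$ changes neither $r$ nor $\Delta x$. Apply (9) to the representative of least weighted norm. ∎

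**Proof of Lemma 3.** Consecutive terms of the defining sequence differ by
$$-(LA_{l-1}\cdots A_k)^\top\Theta_l\mathbf 1/n.$$
By Lemma 2(a), this has $L^2$ norm at most $C\lambda^{l-k}$, so the limit exists. Each $A_k$ fixes $\mathbf 1$ and $\mathcal C$ pointwise, and $\pi_k=A_k^\top\pi_{k+1}$. This proves (4).

Since $\Theta_k$ is independent of $\pi_{k+1}$, taking expectations in (4) gives $L^\top\bar\Theta\bar\pi=0$. Thus $\bar\Theta\bar\pi\in\gamma\mathbf 1+\mathcal C$ for some $\gamma$. The inner product with $\bar\pi$ identifies $\gamma$ as in (5). If $\bar\Theta=qI$, then $\bar\pi\in\ker L$, and (4) forces $\bar\pi=\mathbf 1/n$. ∎

## Appendix B. Proofs of Theorems 4 and 7(b)

Replace $f_i(x)$ by $f_i(x^*+x)-\nabla f_i(x^*)^\top x$ and $z$ by $z-z^*$. This preserves (2) and (3), so we may assume $z^*=0$ and $\nabla f_i(0)=0$.

Write $\|\cdot\|$ for the root-mean-square norm. Put $\ell=\log(1/h)$ and $k_0=\lceil C_0\ell/h\rceil$, with $C_0$ chosen in Step 5. In Steps 1–4, the run starts from $z_0=0$ and $k\le k_0$. Let
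$$\sigma=\sup_k(\|w_k\|+\|\xi_k\|)\le C\sqrt d,\qquad \Xi=\max_{k\le k_0}\|x_k\|<\infty .$$

### Step 1: Isolating the consensus coordinate

Write $z_k=\zeta_k+y_k$, where $\zeta_0=y_0=0$ and
$$\zeta_{k+1}=A_k\zeta_k+\sqrt{2h}\,\Theta_k\eta_k,\qquad y_{k+1}=A_ky_k-h\Theta_kRD^{-1}\nabla f(x_k).$$
For both kinds of noise, $\Theta_k$ is independent of $(\zeta_k,y_k,x_k,\eta_k)$. Lemma 2(a) and the triangle inequality give
$$\|[\zeta_k]\|\le C\sqrt h\,\sigma,\qquad\|[y_k]\|\le Ch\Xi.\tag{10}$$

Set $s_k=\bar\pi^\top z_k$ and $b_k=\bar\pi^\top\zeta_k$. The map $z\mapsto\bar z_i-\bar\pi^\top z$ vanishes on $\ker L$. Hence (2) and (10) give
$$\|x_{i,k}-s_k\|\le C(\sqrt{hd}+h\Xi).$$

The increment of $\bar\pi^\top y_k$ has norm at most $Ch\Xi$. By (5), its mean given all Gaussian draws and the earlier schedule is $-h\gamma\sum_i\nabla f_i(x_{i,k})$. Therefore
$$s_{k+1}=s_k-h\gamma\nabla F(s_k)+(b_{k+1}-b_k)+(M_{k+1}-M_k)+he_k,$$
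where $\|e_k\|\le C(\sqrt{hd}+h\Xi)$ and $M$ is a martingale with $M_0=0$ and $\|M_k\|\le Ch\sqrt k\,\Xi\le C\sqrt{h\ell}\,\Xi$.

### Step 2: Comparison with a Langevin diffusion

Suppose that, for some $\varepsilon\le1$, there is a standard Brownian motion $B$ with
$$\max_{k\le k_0}\big\|b_k-\sqrt{2T}\,B(h\gamma k)\big\|\le\varepsilon\sqrt d.\tag{11}$$
Let $dX=-\nabla F(X)\,dt+\sqrt{2T}\,dB$, with $X(0)=0$. Itô's formula and synchronous coupling give
$$\|X(t)\|\le C\sqrt d,\qquad W(\operatorname{law}X(t),\mu_T)\le Ce^{-ct}\sqrt d.$$
The values $X_k=X(h\gamma k)$ obey the recursion of Step 1, with $\sqrt{2T}B(h\gamma k)$ in place of $b_k$, with $M=0$, and with an error $\|e'_k\|\le C\sqrt{hd}$.

Put $v_k=b_k-\sqrt{2T}B(h\gamma k)+M_k$ and $u_k=s_k-X_k-v_k$. For small $h$, the map $x\mapsto x-h\gamma\nabla F(x)$ is $(1-ch)$-Lipschitz. Thus, pathwise,
$$|u_{k+1}|\le(1-ch)|u_k|+Ch\big(|v_k|+|e_k|+|e'_k|\big).$$
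Taking norms and summing gives
$$\|x_{i,k}-X_k\|\le C\big(\varepsilon\sqrt d+\sqrt{hd}+\sqrt{h\ell}\,\Xi\big).$$
For small $h$, this first implies $\Xi\le C\sqrt d$. Since $|z|_{\mathcal C}\le C(|\bar\pi^\top z|+[z])$, we then obtain
$$W(\operatorname{law}x_{i,k},\mu_T)\le C\sqrt d\,\big(e^{-chk}+\varepsilon+\sqrt{h\ell}\big),\qquad \big\||z_k|_{\mathcal C}\big\|\le C\sqrt d.\tag{12}$$

### Step 3: Verifying (11) for white noise

The vector $\pi_k-\bar\pi$ is orthogonal to $\ker L$ and independent of $\zeta_k$. By (10), $\|\pi_k^\top\zeta_k-b_k\|\le C\sqrt{hd}$. By (4),
$$\pi_k^\top\zeta_k=\sqrt{2h}\sum_{j<k}a_j^\top\eta_j .$$
Given the whole schedule, this is a Gaussian random walk whose variance per coordinate is
$$V_k=2h\sum_{j<k}\chi_j,\qquad \chi_j=a_j^\top\Gamma a_j.$$
By filling in Brownian bridges, we can write the walk as $\tilde B(V_k)$, where $\tilde B$ is a standard Brownian motion independent of the schedule. Then $\mathbb EV_k=2Th\gamma k$ and
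$$\|\tilde B(V_k)-\tilde B(\mathbb EV_k)\|^2=d\,\mathbb E|V_k-\mathbb EV_k|.$$

The $l$-th difference in the proof of Lemma 3 has $L^2$ norm at most $C\lambda^l$ and is bounded by $C2^l$. By interpolation, its $L^{2p}$ norm decays geometrically for some $p\in(1,2]$. Hence $\chi_j$ is within $Ce^{-cl}$, in $L^p$, of a function of $\Theta_j,\dots,\Theta_{j+l}$.

Let $\mathcal F_j$ be generated by the schedule up to round $j$. Then
$$\chi_j-\mathbb E\chi_j=\sum_{l\ge0}\big(\mathbb E[\chi_j\mid\mathcal F_{j+l}]-\mathbb E[\chi_j\mid\mathcal F_{j+l-1}]\big).$$
For fixed $l$, the summands are martingale differences in $j$, with $L^p$ norm at most $Ce^{-cl}$. Martingale differences $Z_j$ satisfy $\mathbb E|\sum Z_j|^p\le2\sum\mathbb E|Z_j|^p$ for $1\le p\le2$ (von Bahr and Esseen, 1965). Summing over $l$ gives $\mathbb E|V_k-\mathbb EV_k|\le Chk^{1/p}$.

Thus (11) holds with $B(t)=\tilde B(2Tt)/\sqrt{2T}$ and $\varepsilon\le Ch^c$.

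### Step 4: Verifying (11) for held noise

Now $\sigma\le C\sqrt{d/K}$, and
$$b_k=-\sum_{j<k}\bar\pi^\top\Theta_jL\zeta_j+\sqrt{2h}\sum_e\bar\pi_e\sum_{\nu<\nu_e(k)}K^{-1/2}g_{e,\lfloor\nu/K\rfloor}.$$
The first sum is a martingale, because $\bar\pi^\top\bar\Theta L=0$. By (10), its norm is at most $C\sqrt{d\ell/K}$.

Realize the draws as $\sqrt K\,g_{e,l}=B_e((l+1)K)-B_e(lK)$, where the $B_e$ are Brownian motions independent of each other and of the schedule. The innermost sum is the piecewise linear interpolant of $B_e$, with mesh $K$, evaluated at $\nu_e(k)$. Since $\mathbb E|\nu_e(k)-q_ek|\le\sqrt k$, it differs from $B_e(q_ek)$ by at most $C\sqrt d\,(\sqrt K+k^{1/4})$ in norm.

By (5), the process $t\mapsto\sqrt{2h}\sum_e\bar\pi_eB_e(q_et)$ is a Brownian motion with variance $2h\gamma t$. So (11) holds with $T=1$ and
$$\varepsilon\le C\big(\sqrt{\ell/K}+\sqrt{hK}+(h\ell)^{1/4}\big)\le Ch^{1/4}\sqrt\ell .$$

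### Step 5: Arbitrary starting points and times

Steps 1–4 also apply to a run restarted from zero in any round $j$, with the same subsequent schedule and noise. In Step 4, use the Brownian motions $B_e(\nu_e(j)+\cdot)-B_e(\nu_e(j))$, which adds one more interpolation error.

Compare the actual run with these restarted runs. Lemma 2(b) and (12) give, for $k\le k_0$,
$$\big\||z_{j+k}|_{\mathcal C}\big\|\le e^{-chk}\big\||z_j|_{\mathcal C}\big\|+C\sqrt d.$$
The exponential rates here and in (12) do not depend on $C_0$. Choose $C_0$ so that $e^{-chk_0}\le h$ for both. Iterating over blocks of length $k_0$ gives $\||z_j|_{\mathcal C}\|\le Ce^{-chj}|z_0|+C\sqrt d$ for every $j$.

Finally, compare $x_{i,k}$ with the run restarted in round $\max\{0,k-k_0\}$. Lemma 2(b) and (12) yield
$$W(\operatorname{law}x_{i,k},\mu_T)\le Ce^{-chk}\Delta_0+C\sqrt d\,(\varepsilon+\sqrt{h\ell}).$$
Inserting the values of $\varepsilon$ from Steps 3 and 4 proves both statements. ∎

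## Appendix C. Proofs of Theorems 5 and 7(a)

Write $a=a_0$, $a^\perp=a-Pa$, and $t=T/\tau=\mathbb E|Pa|^2/\gamma$. Let $\Pi_{\mathcal C}$ be the orthogonal projector onto $\mathcal C$. Then
$$\Pi=I-\mathbf 1\mathbf 1^\top/n-\Pi_{\mathcal C}$$
projects onto $(\ker L)^\perp$, and (4) gives $\Pi\pi_k=\pi_k-\mathbf 1/n$. A superscript $+$ denotes the pseudoinverse.

### Step 1: An indefinite energy, and part (a)

The matrix $Q=SL=\frac12(S-J)$ is symmetric, has kernel $\ker L$, and satisfies $L^\top=QS$. Put $\Psi(\pi)=\pi^\top Q^+\pi$. By (4),
$$\Psi(\pi_0)-\Psi(\pi_1)=-2(Sa)^\top(\pi_1-\mathbf 1/n)+\tfrac12a^\top Sa-\tfrac12(Sa)^\top J(Sa).$$

Under a wake-up schedule, $\Theta_0$ commutes with $S$, so $(Sa)^\top\pi_1=a^\top Sa$. The vector $Sa$ is supported on arcs leaving pairwise nonadjacent agents, so the last term vanishes. Since $S\mathbf 1=\mathbf 1$,
$$\Psi(\pi_0)-\Psi(\pi_1)=-\tfrac32\big(|Pa|^2-|a^\perp|^2\big)+\tfrac2n\mathbf 1^\top a.\tag{13}$$
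The left side has mean zero by stationarity, and $\mathbb E\mathbf 1^\top a=\gamma n$ by (5). Hence
$$t=\tfrac43+\mathbb E|a^\perp|^2/\gamma\ \ge\ \tfrac43.\tag{14}$$

### Step 2: A definite energy, and part (b)

For uniform wake-ups, $\bar\Theta=I/N$ and $\gamma=1/(Nn)$. Put $y_k=(L^\top)^+\pi_k$. Then $L^\top y_k=\pi_k-\mathbf 1/n$ and $y_0=y_1-\Pi a$. Stationarity gives $2\,\mathbb Ey_1^\top a=\mathbb E|\Pi a|^2$.

By Lemma 1,
$$y_1^\top\pi_1=y_1^\top L^\top y_1=|L^\top y_1|^2=|\pi_1|^2-1/n.$$
Averaging over $\Theta_0$, which is independent of $\pi_1$, gives $\mathbb Ey_1^\top a=\mathbb E|a|^2-\gamma$. Therefore
$$\mathbb E|a|^2+\tfrac1n\mathbb E(\mathbf 1^\top a)^2+\mathbb E|\Pi_{\mathcal C}a|^2=2\gamma.\tag{15}$$

If agent $i$ is awake, then $(\mathbf 1^\top a)^2=N_i|Pa|^2$. Also $\Pi_{\mathcal C}a=\Pi_{\mathcal C}a^\perp$. Since $a^\perp$ and $Ja^\perp$ have disjoint supports,
$$|\Pi_{\mathcal C}a|^2\le\big|\tfrac12(I-J)a^\perp\big|^2=\tfrac12|a^\perp|^2 .$$
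Thus (14) and (15) give $(1+\epsilon)t+(1+\vartheta)(t-\frac43)=2$ for some $0<\epsilon\le\max_iN_i/n\le\frac12$ and $0\le\vartheta\le\frac12$. That is,
$$t=\frac{10+4\vartheta}{3(2+\vartheta+\epsilon)}.$$
On this range the right side is nonincreasing in both variables, which proves the bounds.

On rings and complete graphs with $N\ge3$, we have $\epsilon=1/N$. By symmetry, $\Pi_{\mathcal C}$ compresses to a scalar on the zero-sum vectors supported on one agent's outgoing arcs. We may take $\vartheta$ to be this scalar. Taking traces gives $\vartheta(n-N)=\dim\mathcal C=|\mathcal E|-N+1$. So $\vartheta=1/N$ on the ring and $\vartheta=(N-1)/(2N)$ on the complete graph. This proves (7) and the two limits.

### Step 3: Independent loss, part (c)

Let $\Omega_e$ be the effective resistance of the edge under arc $e$. We use two standard facts (Lyons and Peres, 2016, Chapters 2 and 4). The projection of a unit edge vector onto the cycle space has squared norm $1-\Omega_e$. The effective resistances of the edges sum to $N-1$ (Foster's theorem).

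The antisymmetric part of a unit arc vector has squared norm $1/2$. Therefore
$$\Pi_{ee}=\varpi(\Omega_e),\qquad\text{where }\varpi(\Omega)=\tfrac12(1+\Omega)-\tfrac1n.$$

Let $Y=\mathbb E\pi_0\pi_0^\top$, and consider the order-preserving map
$$\Phi(Z)=\mathbb E A_0^\top ZA_0=(I-qL^\top)Z(I-qL)+q(1-q)L^\top\operatorname{diag}(Z)L.$$
For $Y_\beta=(\mathbf 1\mathbf 1^\top+\beta\Pi)/n^2$, Lemma 1 gives
$$\Phi(Y_\beta)-Y_\beta=\frac q{n^2}L^\top\big[(1-q)(I+\beta\operatorname{diag}\Pi)-\beta(2-q)I\big]L .$$
Moreover $\Phi^j(Y_\beta)\to Y$. Indeed, $\Phi^j(\mathbf 1\mathbf 1^\top/n^2)\to Y$ by Lemma 3, and $\Phi^j(\Pi)\to0$ by Lemma 2(a).

Define
$$\beta(\Omega)=\frac{1-q}{2-q-(1-q)\varpi(\Omega)},\qquad\text{so that}\quad(1-q)(1+\beta\varpi)=\beta(2-q).$$
The bracketed matrix is negative semidefinite at $\beta(\Omega_{\max})$ and positive semidefinite at $\beta(\Omega_{\min})$. Iterating $\Phi$ gives
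$$Y_{\beta(\Omega_{\min})}\preceq Y\preceq Y_{\beta(\Omega_{\max})}.$$

Since $\gamma=q/n$,
$$t=nq\operatorname{tr}(PY)+n(1-q)\operatorname{tr}(P\operatorname{diag}Y).$$
Now $\operatorname{tr}P=N$ and $\operatorname{tr}(P\Pi)=N-1$. Hence $t$ lies between the values, at $\Omega_{\min}$ and at $\Omega_{\max}$, of
$$q+\frac{q\beta(N-1)+(1-q)(1+\beta\varpi)N}{n}=q+\frac{\beta(\Omega)(2N-q)}{n}.$$
This is the expression in (c). The intermediate value theorem and Foster's theorem complete the proof.

### Step 4: One slow agent, part (d)

Number the agents around the ring, with agent $0$ slow. On a ring, (4) says that each active arc $(j,j-1)$ passes half of its weight to $(j+1,j)$. The reverse orientation behaves symmetrically. Hence $\pi_k\ge0$, and each orientation has total weight $1/2$.

Write $\pi_k(j)$ and $a_k(j)$ for the entries on the arc $(j,j-1)$. By (5) and reflection symmetry, $\mathbb Ea_k(j)=\gamma$ for all $j$. It follows that $\gamma(1/q_0+N-1)=1/2$. By Jensen's inequality,
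$$\mathbb Ea_k(0)^2\ge\gamma^2/q_0\ge\gamma/4.$$

For $1\le j<N$, unrolling $\pi_k(j)=\frac12\pi_{k+1}(j)+\frac12a_k(j-1)$ gives
$$\pi_k(j)=\sum_{l\ge0}\varphi_j(l)\,a_{k+l}(0),\qquad\varphi_j(l)=\binom l{j-1}2^{-l-1}.$$
Here $\varphi_j$ is a shifted negative binomial law with variance $2j$. By Chebyshev's inequality, it puts mass at least $3/4$ on at most $7\sqrt j$ integers. Cauchy–Schwarz then gives $\sum_l\varphi_j(l)^2\ge9/(112\sqrt j)$.

All terms are nonnegative, so we may discard cross terms when squaring. For the same reason $|Pa|^2\ge\frac12|a|^2$. Counting both orientations,
$$t\ \ge\ \frac1\gamma\sum_{j=1}^{N-1}\mathbb E\pi_1(j)^2\ \ge\ \frac9{448}\sum_{j=1}^{N-1}j^{-1/2}\ \ge\ \frac{\sqrt{N-1}}{50}.$$
This completes the proof of Theorem 5. ∎

### Step 5: Proof of Theorem 7(a)

For block diagonal $\Gamma$, the temperature under uniform wake-ups is
$$n\,\mathbb E\pi_1^\top\Gamma\pi_1=\frac{\mathbf 1^\top\Gamma\mathbf 1}{n}+n\,\mathbb E(\pi_1-\mathbf 1/n)^\top\Gamma(\pi_1-\mathbf 1/n).$$
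The first term is the synchronous temperature. Suppose the second vanishes. Then $\Gamma\pi_0=\Gamma\pi_1=\Gamma\mathbf 1/n$ almost surely, so $\Gamma L^\top a=0$.

When agent $i$ wakes, $L^\top a=\frac12(a-JSa)$ equals $\pi_1/2$ on the arcs leaving $i$. The $i$-th block of $\Gamma\mathbf 1$ therefore vanishes. Every agent wakes with positive probability, so $\Gamma\mathbf 1=0$. This contradicts the positivity of the synchronous temperature. ∎

## Appendix D. Proof of Proposition 6

Center the problem as in Appendix B. By Lemma 2(b), we may start from $z_0=0$. Let $H_j$ be the Hessian of $f_j$, and let $G$ be block diagonal with blocks $G_j=(I+hH_j/N_j)^{-1}$. The condition on $\rho$ gives $G\succeq\frac23I$. Hence
$$\tilde S=2RGD^{-1}R^\top-I$$
is symmetric and invertible. With $\tilde Q=\frac12(\tilde S^{-1}-J)$, equations (2) and (8) become
$$x_k=G(\bar z_k+\sqrt{2h}D^{-1/2}w_k),\qquad z_{k+1}=(I-\Theta_k\tilde S\tilde Q)z_k+\sqrt{2h}\,\Theta_kRGD^{-1/2}w_k .$$

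### Step 1: The variance as a sum

Fix $i$, $k$, and $v\in\mathbb R^d$. Let $b\in\mathbb R^{Nd}$ equal $G_iv$ at agent $i$ and zero elsewhere. Set $\psi_k=JRD^{-1}b$, and for $l<k$ define
$$\alpha_l=\Theta_l\psi_{l+1},\qquad\psi_l=\psi_{l+1}-\tilde Q\tilde S\alpha_l .$$
Conditioning on the schedule gives
$$\operatorname{Var}(v^\top x_{i,k})=2h\tau\Big(\frac{|G_iv|^2}{N_i}+\sum_{l<k}\mathbb E\big|GD^{-1/2}R^\top\alpha_l\big|^2\Big).$$
We have $G^2\succeq2G-I$ and $|D^{-1/2}R^\top\alpha|\le|\alpha|$. So each term of the sum is at least $\mathbb E\alpha_l^\top\tilde S\alpha_l$.

### Step 2: The terminal energy

Put $u=\Sigma v/(2h)$ and $m_j=G_j^{-1}(u-b_j/(2N_j))$. Then $\sum_jN_j(m_j-u)=0$. Hence there is a flow $\phi=-J\phi$ with $(R^\top\phi)_j=N_j(m_j-u)$.

The vector $z'=\mathbf 1u-\phi$ has $\bar z'=m$, and
$$\tilde SJz'=2RGm-Jz'=z'-RD^{-1}b.$$
Call this vector $z''$. Then $2\tilde Qz''=Jz'-Jz''=\psi_k$. Also $\bar z''_i=m_i$, because $RD^{-1}b$ vanishes on the arcs entering $i$. Thus every $\psi_l$ lies in the range of $\tilde Q$, and
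$$\psi_k^\top\tilde Q^+\psi_k=2b_i^\top m_i=\frac{v^\top\Sigma v}{h}-\frac{v^\top G_iv}{N_i}.$$

### Step 3: Telescoping

The calculation leading to (13) now gives
$$\psi_l^\top\tilde Q^+\psi_l-\psi_{l+1}^\top\tilde Q^+\psi_{l+1}=-\tfrac32\alpha_l^\top\tilde S\alpha_l .$$
The vector $\psi_0$ is the gradient of $v^\top x_{i,k}$ with respect to $z_0$. So $\mathbb E|\psi_0|^2\to0$ as $k\to\infty$, by Lemma 2(b). Summing over $l$ and using Steps 1 and 2,
$$\lim_{k\to\infty}\operatorname{Var}(v^\top x_{i,k})\ \ge\ \tfrac43\tau\,v^\top\Sigma v+\frac{2h\tau}{N_i}\,v^\top G_i\big(G_i-\tfrac23I\big)v\ \ge\ \tfrac43\tau\,v^\top\Sigma v.\qquad∎$$
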